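\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\newcommand{\stmt}[2]{\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\pf}[1]{\noindent{\it #1.}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Exponentially many persistent states in a sparse small-world
network of excitable neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the self-sustained states of a ring of $N$ excitable
integrate-and-fire neurons with $pN$ random directed shortcuts. The
coupling is below a quarter of the threshold and the delay is short and
generic, as in the simulations of Roxin, Riecke and Solla. At fixed delay
and small fixed $p$, there are $e^{\Theta(N)}$ stable periodic states with
probability $1-O(p)$; earlier simulations exhibited a number roughly
linear in $N$. We determine the exponent when
$(\ln N)^{12}/N\le p\le(\ln N)^{-12}$ and a pulse travels far more than
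$1/p$ sites, but at most $N/\ln N$, per recovery time. With high
probability, the number of stable states in which each neuron fires once
per period is then $\exp[(1+o(1))pN\ln(1/p)]$, and all other periodic
states change the exponent by at most a constant factor. This range extends
far beyond the failure transition, to densities at which every synchronous
stimulus provably dies out.
\end{abstract}
\maketitle

Excitable elements on a small-world network \cite{WaSt98} are among the
simplest systems in which connectivity turns a brief stimulus into lasting
activity. Distances in such networks are well understood
\cite{NeMo00,BaRe}, and the effect of shortcuts on waves has been explored
in several excitable media \cite{SiSa07,RoLe09,IsSc15}. Much less is known
about the number of distinct patterns that one network can sustain,
although this number limits the information that its activity can retain.

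Roxin, Riecke and Solla \cite{RoRi04} studied a ring of $N$
integrate-and-fire neurons with $M=pN$ unidirectional shortcuts. They found
bistability between rest and persistent activity at low $p$, followed by a
transition to failure, and related the bistability to working memory.
Riecke et al.\ \cite{RiRo07} later observed that the active state is not
unique. Stimulating one neuron at a time, they found 471 attractors in a
network with $N=1000$, and a roughly linear growth with $N$. They suggested
that the full number might grow much faster, and left its origin open.

We show that the growth is exponential at small fixed $p$. For fast pulses
and a wide range of vanishing densities, we show that the states with one
spike per neuron and period hold asymptotically $\log_2(1/p)$ bits per
shortcut, and that all periodic states together hold at most a constant
multiple of this. The count extends far beyond the failure transition. In
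this range, failure therefore means that synchronous stimuli no longer
reach the persistent states, which continue to exist.

We describe a pattern by recording which input triggers each neuron, as in
the pathways of Ref.~\cite{RiRo07} and the phase-advanced driving method
\cite{QiHu10,McMe11}. The protection enjoyed by a loop that runs at the
shortest possible period is familiar from the stable periodic objects of
cellular automata \cite{FiGr91}. An integrate-and-fire neuron has no
absolute refractory period, however, and the roughly $p^2N/2$ neurons that
receive several shortcuts can fire early. The main task is to time the
inputs of all these neurons at once.

The neurons occupy the ring $\mathbb Z_N$, and each is linked in both
directions to its two neighbors. The {\it tails} $u$ and {\it heads} $v$ of
the $M$ shortcuts $u\to v$ are independent and uniform. A loop or repeated
link occurs with probability $O(p)$, so excluding these changes none of our
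statements. As in Refs.~\cite{RoRi04,RiRo07}, we consider spikes at
multiples of the delay $\tau_D$, which we take as the unit of time. With
$\tau=\tau_D/\tau_m$, where $\tau_m$ is the membrane time constant,
\begin{equation}
V_v(t)=I+[V_v(t-1)-I]e^{-\tau}+g\,\sigma_v(t).
\end{equation}
Here $\sigma_v(t)$ counts the links into $v$ from neurons that fired at
time $t-1$. If $V_v(t)>1$, the neuron fires and is reset to $0$, so
potentials lie in $[0,1]$. Throughout, $I$ and $g$ are fixed and
\begin{equation}
1-g<I<1,\qquad g<1/4,\qquad \tau\le1/5. \label{par}
\end{equation}
This includes the values $I=0.85$, $g=0.2$ and $\tau\le0.18$ of
Ref.~\cite{RoRi04}. Constants may depend on $I$ and $g$.

The recovery times of Ref.~\cite{RoRi04} become
\begin{equation}
R_j=\frac1\tau\ln\frac{I}{I+jg-1},\qquad j=1,\dots,4.
\end{equation}
With at most $j$ inputs a neuron cannot fire again within $R_j$ steps,
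while after more than $R_1$ silent steps it fires on any input. Call the
time since a neuron's last spike its {\it lag}. In a traveling pulse each
neuron receives an input from its successor at lag $2$. A further input at
lag $a\ge2$ raises its potential to
\begin{equation}
\phi(a)=I(1-e^{-a\tau})+ge^{-(a-2)\tau}+g.
\end{equation}
By (\ref{par}), $\phi$ is increasing and $\phi(3)<1$. It equals $1$ at
\begin{equation}
a_*=\frac1\tau\ln\frac{I-ge^{2\tau}}{I+g-1},
\end{equation}
which is the corrected recovery time of Ref.~\cite{RiRo07}. We assume
throughout that the delay is generic, meaning that $a_*$ is not an integer,
and set $P=\lceil a_*\rceil\ge4$. Thus $\phi(P-1)<1<\phi(P)$. Since
$R_2\le a_*\le R_1$, each $R_j$ is of order $P$.

A {\it persistent state} is a periodic orbit that contains a spike, counted
up to time shifts. Every neuron fires in such a state, so the spikes
determine it. It is {\it regular} if each neuron fires once per period, and
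{\it stable} if every sufficiently small perturbation of the potentials
disappears in finite time. With $R=\lfloor R_1\rfloor+1$, the spikes in an
interval $[t_0,t_0+R]$ determine all later spikes: a neuron that fired in
the interval has a known potential, and any other fires on its next input.
Every trajectory therefore either fails or enters a persistent state, and
there are at most $2^{N(R+1)}$ such states.

We write w.h.p.\ for ``with probability tending to one as $N\to\infty$.''
Some estimates use the {\it Poisson ensemble}, in which the number of
shortcuts is Poisson with mean $M$. That number equals $M$ with probability
at least $1/(3\sqrt M)$. An event of Poisson probability $O(1/N)$ thus has
probability $o(1)$ in our ensemble.

The multiplicity of states comes from stationary jumps in phase. Call a
neuron {\it bare} if it receives no shortcut, and call a shortcut {\it
tied} if it shares its head with another. A {\it frame} assigns to each
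neuron $v$ a phase $\theta(v)\in\mathbb Z_P$ and one incoming link $u\to v$
with $\theta(v)=\theta(u)+1$. We call $u$ the parent and $v$ its child. If
the link is a shortcut, $v$ is a {\it source}. A bond of the ring that is
not used as a parent link in either direction is a {\it wall}.

\stmt{Lemma 1}{Suppose that in a frame (i) the two ends of every wall are
bare and have different phases, and (ii) $\theta(v)=\theta(u)+1$ for every
tied shortcut $u\to v$. Then the pattern in which $v$ fires at the times
$t\equiv\theta(v)\pmod P$ is a stable regular state.}

\pf{Proof} Each link into $v$ delivers one input per period, at a lag in
$\{1,\dots,P\}$. The parent link and tied shortcuts give lag $P$, a child
on the ring gives lag $2$, and a neighbor across a wall gives a lag other
than $1$. By (i), both ring neighbors of a source are its children, and
those of any other head are its parent and a child. Hence:

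\smallskip\noindent
($*$) Strictly between two scheduled spikes, $v$ receives at most two
inputs. If it receives two, one has lag at most $2$.
\smallskip

\noindent
An input at lag $a<P$ therefore leaves $V_v\le\phi(\max\{a,2\})<1$. Besides
the input from its parent, $v$ receives one with lag in $[2,P]$, so
$V_v\ge\phi(P)>1$ at lag $P$. Both inequalities are strict. A small
perturbation thus changes no spike, and the next reset erases it. \done

For example, $I=0.85$, $g=0.2$ and $\tau=0.1$ give $a_*\approx24.94$ and
$P=25$. For $N=1000$, the wave train $\theta(x)=x$ is then a stable state
of every network without tied shortcuts, however many shortcuts it has.

Now consider two consecutive sources on the ring, with given phases. Each
sends a wave toward the other, so the phase rises by one per site on the
left of the wall between them and falls by one per site on its right. Any
{\it bare triple}, that is, three consecutive bare neurons between the
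sources, can carry this wall. Indeed, the phase jumps for its two bonds
differ by $2$, so one of them is nonzero modulo $P$. Disjoint triples give
different states, since at least two adjacent neurons change sides, and a
rising and a falling profile cannot agree at both. The position of each
wall can thus store information, provided that (ii) can be met.

We first meet (ii) at a fixed low density.

\stmt{Theorem 1}{Fix $I$, $g$ and a generic $\tau$ satisfying (\ref{par}).
There are $c,C,p_0>0$ such that, for each fixed $0<p\le p_0$ and all large
$N$, the network has at least $\exp[cpN\ln(1/p)]$ stable regular states
with probability at least $1-Cp$. No network has more than $e^{CN}$
persistent states.}

\pf{Proof} The upper bound was noted above. Let $z=\lceil K/p\rceil$, where
$K$ is a large constant depending on $P$. Cut the ring into
$n=\lfloor N/(5z)\rfloor$ cells and a remainder. A cell has five zones of
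$z$ sites, called from left to right guard, entry, exit, guard and entry.
Write $\bar x$ for the position of $x$ within its cell. A cell is {\it
sound} if it contains no end of a tied shortcut and each of its guards
contains at least $z/4$ disjoint bare triples. By Markov's inequality a
cell is unsound with probability $O(p)$. With probability $1-O(p)$,
therefore, at most $n/8$ cells are unsound and the remainder contains no
end of a tied shortcut.

A set $A$ of cells {\it supplies} a cell if, for each of that cell's entry
zones and each $r\in\mathbb Z_P$, some shortcut $u\to h$ leads from an exit
zone of $A$ into that entry zone with $\bar u+1\equiv\bar h+r$. The {\it
gates} are the members of the largest set of sound cells that supplies all
its members. They are found by deleting unsound or unsupplied cells one at
a time. If fewer than $n/2$ survive, then at least $n/4$ of the first
$\lfloor n/2\rfloor$ deleted cells are not supplied by the set $A$ left
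after these deletions. In the Poisson ensemble, a fixed $A$ with
$|A|\ge n/2$ fails to supply a cell with probability at most
$\beta=2Pe^{-K/(11P)}$, independently for different cells. A union bound
gives $4^n\beta^{n/4}\le2^{-n}$ for large $K$. We may thus assume that
there are at least $n/2$ gates.

Place a source in each entry zone of each gate, fed from the exit zone of a
gate, and place a wall in each of its guards. For the first source take
$r=0$. This makes $\theta(x)=\bar x$ on the exit zones of all gates, which
is self-consistent. The second source drives the {\it run} of cells up to
the next gate, and its value of $r$ shifts all phases in that run by an
arbitrary constant. Condition (ii) prescribes one difference of these
constants for each tied shortcut. It can be met if the tied shortcuts form
a forest on the runs. Here and below, loops and parallel edges count as
cycles.

Let $\Gamma$ be the multigraph that tied shortcuts form on the cells. A
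{\it hop} from cell $a$ to cell $a'$ is an ordered pair of shortcuts with a
common head, with an end of the first in $a$ and an end of the second in
$a'$, not both of these ends being the head. The expected number of such
hops is at most $\gamma/n$, where $\gamma=3M^2/(Nn)=O(p)$. A path or cycle
of $\Gamma$ splits into hops with distinct heads. These use distinct
shortcuts, so the bounds multiply. Thus $\Gamma$ has a cycle with
probability at most $\sum_{m\ge1}\gamma^m=O(p)$. Likewise, the number $X$
of ordered pairs of distinct cells in a common component has mean $O(pn)$.

If $\Gamma$ is a forest, a cycle on the runs requires $m\ge1$ distinct
components with two cells chosen in each. The second cell of each component
must share a run with the first cell of the next, cyclically, and these $m$
runs can be taken distinct. Permute the cells uniformly at random. This
preserves the ensemble and carries along $\Gamma$ and the gates. Insert the
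$2m$ cells one at a time into the cyclic order of the gates. Each of the
$m$ coincidences leaves two admissible positions out of at least $n/2$. The
probability of a cycle is therefore at most
$\min\{1,\sum_{m\ge1}(4X/n)^m\}\le8X/n$, whose mean is $O(p)$.

Finally, the guards of the gates contain no tail used in the construction.
Their walls can be moved independently, and Lemma 1 gives at least
$(z/4)^{n/2}$ states. \done

This construction cannot approach the failure transition, whose mean-field
estimate is $pP\approx\ln M$ \cite{RoRi04,RiRo07}. Its cells are longer
than $P/p$, so few of them are sound once $pP$ is large. The next result
covers this regime and determines the exponent. The delay may now depend on
$N$, and we write $L=\ln N$. A {\it synchronous stimulus} makes an
arbitrary nonempty set of neurons of the resting network fire at time $0$.

\stmt{Theorem 2}{Assume (\ref{par}) with generic $\tau$, and let
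$N\to\infty$ with
\begin{equation}
L^{12}/N\le p\le L^{-12},\qquad P\le N/L. \label{range}
\end{equation}
The following hold w.h.p., with $C=C(I,g)$.

(a) There are at least $\exp[(1-o(1))M\ln(1/p)]$ stable regular states.

(b) If $pP\to\infty$, there are at most $\exp[(1+o(1))M\ln(1/p)]$ regular
states and at most $\exp[CM\ln(1/p)]$ persistent states.

(c) If $pP\ge CL$, every synchronous stimulus leads to failure.}

For instance, if $P\approx\sqrt N$, all three conclusions hold from
$p\approx CL/\sqrt N$ up to $p=L^{-12}$. At the upper end the network
contains neurons with arbitrarily many inputs. We have not optimized the
powers of $L$.

To prove (a), we build a sparse skeleton of paths with exactly prescribed
lengths, which enforces (ii), and then turn almost all other heads into
sources. Put
\begin{equation}
k=\lceil L^3\rceil,\quad \ell=\lceil L^7/p\rceil,\quad
\rho=\lceil5L\ell\rceil .
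\end{equation}
A {\it body} is a maximal interval of sites that lie within distance
$2\ell$ of an end of a tied shortcut.

\stmt{Lemma 2}{Under (\ref{range}), w.h.p.\ there are at most $Z=MpL$ tied
shortcuts, every body has at most $\rho$ sites, and the tied shortcuts form
a forest on the bodies in which every path has fewer than $L$ edges.}

\pf{Proof} The mean number of tied shortcuts is at most $Mp$, which gives
the first claim. Put $\eta=Z(2\rho+1)/N=O(L^{-3})$. In the Poisson
ensemble, the numbers $Y_v$ of tied shortcuts into $v$ are independent,
with $\langle e^{4Y_v}\rangle=1+O(p^2)$. Since $p^2\rho\to0$, a given
interval of $2\rho+1$ sites receives $L/2$ or more tied shortcuts with
probability $O(N^{-2})$. W.h.p.\ no such interval does. Condition on the
heads. The probability that some such interval contains $L/2$ or more tails
of tied shortcuts is at most $N\eta^{L/2}\to0$. Consecutive ends in a body
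are at most $4\ell+1$ apart, so each body has fewer than $L$ ends and at
most $\rho$ sites.

A cycle of $m$ edges now gives $m$ distinct tied shortcuts, each traversed
in one of two directions, whose consecutive ends are within distance
$\rho$. At a junction of two heads there are at most $L$ choices for the
next shortcut. At a junction that involves a tail there are at most $Z$
choices, each succeeding with probability $(2\rho+1)/N$. These events are
independent because no tail belongs to two junctions. At most $m/2$
junctions join two heads. Starting the count after a junction that involves
a tail, we find that the mean number of such cycles is at most
$\sum_{m\ge1}2^m(L\eta)^{m/2}\to0$. For paths of $m=\lceil L\rceil$ edges
the same count gives $(Z/\eta)2^m(L\eta)^{m/2}\le N(4L\eta)^{L/2}\to0$.
\done

A {\it timetable} on an interval is an integer function $\Theta$ that
increases by one per site. By Lemma 2, the bodies have timetables with
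$\Theta(v)=\Theta(u)+1$ for every tied shortcut $u\to v$. All their values
can be taken within $O(L\rho)=o(k\ell)$ of any desired number.

Cut the ring afresh into cells of $4\ell$ sites, discarding the remainder
and all cells that meet a body. A cell now consists of a guard, an entry
zone and two exit zones, each of $\ell$ sites. The first $2\ell$ sites of a
body contain no end of a tied shortcut, and serve as its guard and entry
zone. By a fixed rule we select some cells as {\it stations} and give them
timetables. A {\it request} from an exit zone to an entry zone asks for a
directed path from some $u$ in the first to some $h$ in the second, of
length exactly $\Theta(h)-\Theta(u)$.

The first group of stations forms a clock. Choose a multiple $W$ of $P$ in
$[N/L,2N/L]$ and set $J=\lceil2W/(3k\ell)\rceil$. By (\ref{range}),
$J\to\infty$. Take stations $S_0,\dots,S_{J-1}$, with the timetable of
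$S_j$ starting at $\lfloor jW/J\rfloor$. Request a path from the first exit
zone of each to the entry zone of the next. For the request that returns to
$S_0$, add $W$ to the timetable at the destination.

The second group feeds the bodies, if there are any. Make them the leaves
of a binary tree, all at the same depth, with $O(Z)$ stations as internal
vertices. Each edge of the tree is a request with its own exit zone. One
more request joins the second exit zone of $S_0$ to the root, to which we
assign depth $1$. Start the timetables at depth $i$ at
$\lfloor3ik\ell/2\rfloor$, up to the error $o(k\ell)$ for bodies.

By (\ref{range}) there are $O(N/(Lk\ell))$ requests. For a request whose
zones begin at the sites $a$ and $a'$,
\begin{equation}
\Lambda:=\Theta(a')-\Theta(a)=(3/2+o(1))k\ell .
\end{equation}
We can therefore fix integers $s_1,\dots,s_{k-1}\in[\ell,2\ell]$ with
$k+\sum s_i=\Lambda$. A {\it route} for the request consists of $k$
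shortcuts. It is specified by $k-1$ relay cells, with first sites $c_i$,
and by offsets $x_1,y_1,\dots,x_k,y_k\in\{0,\dots,\ell-1\}$ satisfying
\begin{equation}
\textstyle\sum_i x_i=\sum_i y_i. \label{bal}
\end{equation}
The first tail is $a+x_1$ and the last head is $a'+y_k$. For $i<k$, the
$i$th head is $c_i+\ell+y_i$ and the following tail is
$c_i+\ell+s_i+x_{i+1}$, further to the right in the same cell. The
resulting path has length
\[
k+\sum_{i<k}(s_i+x_{i+1}-y_i)=\Lambda+y_k-x_1,
\]
as requested. A {\it routing} consists of one route per request, with all
relay cells distinct from each other and from the stations. Mark each
shortcut of the network independently with probability $1/L$.

\stmt{Lemma 3}{Under (\ref{range}), w.h.p.\ the marked shortcuts that are
not tied contain a routing.}

We use the following theorem of Frankston, Kahn, Narayanan and Park
(Theorem 1.6 and Section 2 of Ref.~\cite{FrKa21}). Let $H$ be a random
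member of a family of nonempty subsets of a finite set $\Omega$, with
$\Pr(F\subseteq H)\le q^{|F|}$ for every $F\subseteq\Omega$. Keep each
element of $\Omega$ independently with probability $K_0q\ln|\Omega|$, where
$K_0$ is an absolute constant. Then the kept set contains a member of the
family with probability at least $1/2$.

\medskip
\pf{Proof of Lemma 3} Work in the Poisson ensemble, and condition on tied
shortcuts that satisfy Lemma 2. There are $n\ge N/(5\ell)$ cells available
as relays, and $O(N/(L\ell))\le n/2$ relay positions to fill. Define a
random routing $H$, as a set of ordered pairs of sites, by assigning
distinct cells to these positions uniformly. Independently for each
request, choose the offsets uniformly subject to (\ref{bal}).

Let $F$ be a subset of some routing. Split it into chains by joining pairs
that share a relay cell. Each specified assignment of a cell to a position
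costs a factor of at most $2/n$ in probability. A chain of $f$ pairs that
reaches just one end of its request specifies $f$ assignments. If it
reaches neither end, it involves $f+1$ cells, and the position of the first
can be chosen in at most $n/2$ ways. In both cases it costs at most
$(2/n)^f$. A chain that reaches both ends is a complete route and costs at
most $(2/n)^{k-1}$.

Given the cells, $F$ prescribes some of the pairs $(x_i,y_i)$. Independent
uniform offsets satisfy (\ref{bal}) with probability at least $1/(k\ell)$,
by the Cauchy--Schwarz inequality. If $f<k$ pairs are prescribed, the
remaining offsets satisfy it with probability at most $1/\ell$. Prescribing
$f$ pairs of one route thus costs at most $k\ell^{-2f}$, with an extra
factor $\ell$ when $f=k$. As $F$ contains at most $|F|/k$ complete routes
and $n\ell\le N\le2^k$,
\[
\Pr(F\subseteq H)\le
\Big(\frac{2k}{n\ell^2}\Big)^{|F|}(n\ell)^{|F|/k}\le q^{|F|},
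\]
where $q=4k/(n\ell^2)=O(p/(NL^4))$. Apply the theorem to
$\lceil\log_2N\rceil$ independent samples. It follows that pairs kept
independently with some probability $O(qL^2)$ contain a routing, except
with probability $1/N$. The same then holds with the larger probability
$q_0=p/[(1+p)LN]$.

In the conditioned ensemble, each site $h$ that is not the head of a tied
shortcut independently receives at most one marked shortcut, and each tail
has probability $q_0$. We pass from independent pairs to this law one site
$h$ at a time, by an argument of McDiarmid's type \cite{Mc80}. A routing
uses at most one shortcut into $h$. Given the other sites, either a routing
already exists, or one exists exactly when $h$ receives a shortcut from a
certain set of $j\ge0$ tails. The replacement changes the probability of
this from $1-(1-q_0)^j$ to $jq_0$, which is no smaller. The failure
probability thus remains at most $1/N$. \done

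Choose a routing by a rule that looks only at tied and marked shortcuts.
The bodies, stations and relay cells form the {\it skeleton}, which has
$O(N/L)$ sites. Each piece has one head of the routing in its entry zone,
and we make that head a source. To its right we set
$\theta=\Theta\bmod P$, where $\Theta$ is extended to the relay cells along
the routes. These phases are consistent because $P$ divides $W$, and they
satisfy (ii).

\medskip
\pf{Proof of Theorem 2(a)} Put $b=\lfloor1/(p\ln(1/p))\rfloor$. W.h.p.\
every interval of $\ell$ sites receives at most $2p\ell$ shortcuts, by the
Chernoff bound. W.h.p.\ it also contains $b$ consecutive bare neurons
followed by the head of a shortcut that is neither tied nor marked. To see
this, split the interval into pieces of $\lceil2/p\rceil$ sites. In the
Poisson ensemble each piece, independently and with probability bounded
below, receives exactly one shortcut, unmarked and in its right half. The
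number of pieces is of order $L^7$.

Call the head $h$ of a shortcut that is neither tied nor marked a {\it
candidate} if $h-b,\dots,h-1$ are bare and $[h-b,h]$ avoids the skeleton.
Select the triple $h-3,h-2,h-1$ for each candidate, and a bare triple in
the guard of each piece of the skeleton. Removing the middle sites of these
triples cuts the ring into {\it territories}, each containing one candidate
or one source of the skeleton. A candidate's territory has at most $3\ell$
sites, because the next $\ell$ sites contain another candidate or the start
of a piece of the skeleton. The skeleton's territories contain the exit
zones of the $Jk$ cells on the clock, and hence at least $N/L$ sites.

Condition on all heads and marks, and on the tails of tied and marked
shortcuts. The tails that feed the candidates remain independent and
uniform. From a candidate, move to the territory that contains its tail,
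and repeat. Stop with success on reaching a territory of the skeleton. Stop
without success on reaching a removed site or a territory already visited.
Each step succeeds with probability at least $1/L$, so the probability of
an unsuccessful end is at most
\[
\sum_{j\ge1}\Big(1-\frac1L\Big)^{j-1}\frac{M+3j\ell}{N}
=pL+\frac{3L^2\ell}{N}\to0 .
\]
W.h.p.\ only $o(M)$ candidates are unsuccessful. Discard these and their
triples, and make the others sources. Their phases are determined
recursively from the skeleton. Placing a wall in each remaining triple
gives a frame that satisfies (i) and (ii).

W.h.p.\ only $o(M)$ shortcuts are tied or marked. Only $O(M/L)$ heads lie
within distance $b$ of the skeleton. The mean number of heads with an end
of some shortcut among the $b$ sites on their left is at most $2Mpb=o(M)$.
Hence w.h.p.\ $(1-o(1))M$ successful candidates have no such end on their
left. Each of their walls can be put in any of $\lfloor b/3\rfloor$
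disjoint triples without changing the phase of any head or tail. Lemma 1
gives $\lfloor b/3\rfloor^{(1-o(1))M}$ stable regular states, and
$\ln b\sim\ln(1/p)$. \done

To see that the count cannot be much larger, we must limit the repeated
firing of neurons with several inputs. A {\it window} is a time interval
$[t,t+w]$ with $w=\lfloor R_4\rfloor$, which is of order $P$ when
$P\to\infty$. A {\it patch} is a maximal interval of sites within distance
$3L$ of a head. Its {\it ancestors} are the patches from which it can be
reached by shortcuts between patches, itself included. A patch is {\it
busy} if it receives several shortcuts, or one whose tail lies in a patch.

\stmt{Lemma 4}{Assume (\ref{range}) and $pP\to\infty$. W.h.p.\ each patch
receives fewer than $L$ shortcuts, has at most $7L^2$ sites and has fewer
than $L$ ancestors, and at most $MpL^2$ patches are busy. Moreover, in
every window of every trajectory, no neuron fires more than $2L^2$ times,
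and neurons outside busy patches fire at most once.}

\pf{Proof} The probability that some interval of $7L^2$ sites receives $L$
or more shortcuts is at most $N(7L^2p)^L\to0$. This gives the first two
bounds. The mean number of busy patches is $O(MpL)$, so Markov's inequality
bounds their number.

Given the heads, explore the ancestors of a patch by revealing tails, and
stop if $L$ patches are found. At most $L^2$ tails are revealed. Each lies
in some patch with probability at most $7Lp$, and in a patch already found
with probability at most $7L^3/N$. The probability that any exploration
finds $L$ patches, or finds one twice, is at most
$M[(7L^3p)^{L-1}+7L^5/N]\to0$. Thus the ancestors of each patch form a tree
with fewer than $L$ vertices.

Let $\nu_v$ be the number of spikes of $v$ in a window, and let
$m_v=\max\{\nu_v-1,0\}$. Each spike after the first needs at least five
inputs since the previous one, so
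\begin{equation}
5m_v\le\sum_{u\to v}\nu_u\le\sum_{u\to v}(1+m_u). \label{five}
\end{equation}
If $v$ is bare and $m_v\ge1$, this gives $3m_v\le m_{v-1}+m_{v+1}$. Some
neighbor then has $m\ge\frac32m_v$. Since $m\le w\le N$, repeating this
step leads to a head within $3L$ steps. Hence $m_v=0$ outside the patches.

The same step shows that a positive maximum of $m$ over a patch is not
attained at a bare neuron. In a patch that is not busy it would be attained
only at the head $h$, where (\ref{five}) gives $5m_h\le1+2m_h$. This is
impossible, so $m=0$ in such a patch.

Finally, let $\mu\ge2$ be the maximum of $\nu$ over a patch. At a
maximizing neuron, (\ref{five}) gives $5(\mu-1)\le2\mu+\Sigma$, where
$\Sigma$ is the sum of $\nu$ over the tails of the shortcuts into the
patch. Thus $\mu\le2+\Sigma$. Tails outside the patches contribute less
than $L$ to $\Sigma$. Induction on the tree of ancestors yields
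$\mu\le L(L+2)\le2L^2$. \done

\pf{Proof of Theorem 2(b)} Consider a regular state of period $Q$. A bare
neuron receives two inputs per period, so $Q>R_2\to\infty$. Choose for each
neuron a parent that fires one step before it. Every cycle of the parent
map has a length divisible by $Q$. Hence $Q\le N$, there are at most $N/Q$
cycles, and no two neurons are parents of each other.

In a maximal interval of $j$ bare neurons, those whose parent lies on the
left must therefore precede all the others. This leaves $j+1$ choices.
There are at most $M$ such intervals, including empty ones, and the numbers
$j+1$ sum to $N$. Their product is at most $(N/M)^M$. The heads contribute
at most $3^M$ choices. The state is determined by $Q$, the parent map and
one phase per cycle, so the number of regular states is at most
\begin{equation}
N\,(3/p)^M\exp[O(N\ln P/P)].
\end{equation}
Since $pP\to\infty$,
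\[
\frac{N\ln P}{P}=M\,\frac{\ln(pP)+\ln(1/p)}{pP}=o\big(M\ln(1/p)\big),
\]
which proves the first bound.

Now take any persistent state. By Lemma 4 a window contains at most $2N$
spikes, so at some time $t_0$ at most $M$ neurons fire. It suffices to
encode the spikes in $[t_0,t_0+R]$, an interval covered by $O(1)$ windows.
Call the heads and the neurons of busy patches special. By Lemma 4 they
receive $O(M+MpL^6)=O(M)$ inputs during this interval.

Call a spike an origin if it occurs at time $t_0$ or at a special neuron.
There are $O(M)$ origins. Assign to every other spike a ring neighbor that
fired one step earlier, and trace back to an origin. The trace never
reverses direction, since a neuron that is not special cannot fire twice in
a window. These spikes therefore form disjoint straight pulses, at most two
per origin, of total length $O(N)$.

All spikes can now be reconstructed in chronological order from three
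pieces of data: the set that fires at $t_0$; one bit for each later input
to a special neuron, stating whether it fires; and the lengths of the two
pulses from each origin. The lengths are $O(M)$ nonnegative integers with
sum $O(N)$. Each piece of data has at most $\exp[O(M\ln(1/p))]$ possible
values. \done

\pf{Proof of Theorem 2(c)} A standard exploration shows that the directed
diameter $D$ is $O(L/p)$ w.h.p. Cut the ring into $n$ arcs with lengths
between $100/p$ and $200/p$. In the Poisson ensemble, each ordered pair of
arcs is joined by a shortcut independently, with probability at least
$25/n$. Explore in layers from $\lceil24L\rceil$ consecutive arcs. While
fewer than $n/4$ arcs have been reached, a layer of $s$ arcs is followed by
one of mean size at least $(3n/4)(1-e^{-25s/n})\ge2.9s$. By the Chernoff
bound, the new layer has fewer than $2s$ arcs with probability at most
$e^{-s/8}\le N^{-3}$. Except with probability $O(1/N)$, every such
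exploration, forward or backward, thus reaches $n/4$ arcs in $O(L)$ layers.
Any two disjoint sets of at least $n/4$ arcs are joined in both directions,
except with probability $4^ne^{-25n/16}$. Crossing an arc takes $O(1/p)$
steps, so $D=O(L/p)$.

After a synchronous stimulus every neuron has fired by time $D$. For large
$C$, the time $t=D+\lceil14L^5\rceil+1$ lies in the window $[0,w]$. Suppose
that a neuron fires at time $t$, and follow a chain of triggering spikes
back to time $D+1$. Every neuron on this chain fires at least twice in the
window. The chain therefore stays within the ancestors of one patch. By
Lemma 4 these produce at most $L\cdot7L^2\cdot2L^2=14L^5$ spikes in the
window, fewer than the chain contains. Hence no neuron fires at time $t$,
or afterwards. \done

A state can serve as a memory only if some stimulus selects it. Despite
part (c), every state constructed in part (a) can be reached from any
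initial condition by excitatory pacing, that is, by forcing finitely many
spikes.

The parent map of such a state has one cycle, which follows the clock. Its
ring segments have mean length $(3/2+o(1))\ell$, so it contains a bare
neuron $x$. The right neighbor of $x$ is its child. Let $d(v)<N$ be the
number of parent steps from $v$ back to $x$. Then $d(v)=d(u)+1$ on every
parent link $u\to v$ except the one into $x$. The same holds on tied
shortcuts, because all bodies descend from the root of the binary tree, so
that $d-\Theta$ is constant on the ends of tied shortcuts.

Take integers $t_j$ with $t_j=j$ for $j\le0$. Let the later increments run
through $1,2,\dots,P$, each value being repeated $3N$ times, and then
remain equal to $P$. Force $v$ to fire at all nonnegative times $d(v)+t_j$.
Every neuron is then reset at time $0$. Consider two successive forced
spikes of $v$, separated by $Q\le P$ steps. Strictly between them, a link
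with $d(v)=d(u)+1$ delivers no input. Any other link delivers at most one,
because the spikes of its tail are at that stage at least $Q-1$ steps
apart. The input from a child has lag at most $2$. Property ($*$) therefore
holds, and by induction on time no unforced spike occurs. Once all
intervals equal $P$, the spikes are those of the desired state, and the
forcing can stop.

In conclusion, the bistability found in Ref.~\cite{RoRi04} is part of an
exponentially large family of stable states, distinguished by the positions
of stationary walls between wave trains. In the range (\ref{range}) with
$pP\to\infty$, the regular states hold $(1+o(1))\log_2(1/p)$ bits per
shortcut, even where every synchronous stimulus fails. No other periodic
states can improve this by more than a constant factor, which we have not
determined.

These results are asymptotic and concern identical neurons without noise.
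Our states run at a period just above the recovery time and use exactly
coincident inputs, so we do not claim that they tolerate noise of a fixed
strength. The theorems also leave open the disordered regime $p\approx1$ of
Ref.~\cite{RoRi04}, where tied shortcuts are too numerous to be timed
separately.

\begin{thebibliography}{99}

\bibitem{WaSt98} D.~J. Watts and S.~H. Strogatz, Nature {\bf 393}, 440
(1998).

\bibitem{NeMo00} M.~E.~J. Newman, C. Moore, and D.~J. Watts, Phys. Rev.
Lett. {\bf 84}, 3201 (2000).

\bibitem{BaRe} A.~D. Barbour and G. Reinert, {\it Discrete small world
networks}, arXiv:cond-mat/0304020.

\bibitem{SiSa07} S. Sinha, J. Saram\"aki, and K. Kaski, Phys. Rev. E
{\bf 76}, 015101(R) (2007); arXiv:cond-mat/0701121.

\bibitem{RoLe09} A. Rothkegel and K. Lehnertz, Chaos {\bf 19}, 015109
(2009); arXiv:1202.3087.

\bibitem{IsSc15} T. Isele and E. Sch\"oll, New J. Phys. {\bf 17}, 023058
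(2015); arXiv:1408.5731.

\bibitem{RoRi04} A. Roxin, H. Riecke, and S.~A. Solla, Phys. Rev. Lett.
{\bf 92}, 198101 (2004); arXiv:nlin/0309067.

\bibitem{RiRo07} H. Riecke, A. Roxin, S. Madruga, and S.~A. Solla, Chaos
{\bf 17}, 026110 (2007); arXiv:q-bio/0701047.

\bibitem{QiHu10} Y. Qian, X. Huang, G. Hu, and X. Liao, Phys. Rev. E
{\bf 81}, 036101 (2010); arXiv:1001.2816.

\bibitem{McMe11} P. McGraw and M. Menzinger, Phys. Rev. E {\bf 83}, 037102
(2011); arXiv:1009.0537.

\bibitem{FiGr91} R. Fisch, J. Gravner, and D. Griffeath, Stat. Comput.
{\bf 1}, 23 (1991).

\bibitem{FrKa21} K. Frankston, J. Kahn, B. Narayanan, and J. Park, Ann. of
Math. {\bf 194}, 475 (2021); arXiv:1910.13433.

\bibitem{Mc80} C. McDiarmid, Math. Programming Stud. {\bf 13}, 17 (1980).

\end{thebibliography}

\end{document}
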